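# Minimal Score Variance under Finite Memory and Sample-Size Thresholds for Quantile Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** The accuracy of a quantile estimated from a stationary stream is governed by the long-run variance $\Omega$ of an indicator, and coverage theorems usually assume that this variance is bounded below. We determine how small it can be. If each observation is a function of $r$ consecutive independent innovations, the smallest $\Omega$ is of order $r^{-1}$. If we require only that past and future be independent at distance $r$, it is of order $r^{-3}$, up to a logarithmic factor. The two usual meanings of finite memory therefore differ polynomially already in second moments. The second rate comes from rounding with signed weights and proving that all resulting cylinder probabilities are positive. For fixed memory, our bounds remove the variance assumption from the coverage theorem of Li, Lei and Wu (2026). For growing memory they give sharp exponents. The score is uniformly asymptotically normal once $n\gg r^3$ under the first meaning and $n\gg r^5$ under the second. Their lag-window interval needs $n\gg r^5$ and $n\gg r^9$, and at intermediate sample sizes its coverage can tend to one half at every nominal level. A batch-sum denominator is calibrated at the smaller thresholds.

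## 1 Introduction

Inference for a quantile $q^\star$ of a stationary stream starts from the score $\psi_t=\mathbf 1(X_t\le q^\star)-\tau$. Li, Lei and Wu (2026), henceforth LLW, show that its long-run variance $\Omega$ determines the second moment of quantile SGD and the length of their score-inversion interval. They model finite memory by letting $X_t$ depend on $r$ consecutive innovations, and they assume separately that the score variance is bounded below.

How much negative dependence fits into memory $r$? For real-valued variables there is no limit, since $\varepsilon_t-\varepsilon_{t-1}$ has zero long-run variance. Indicators cannot cancel exactly, because their partial sums are integers while their mean is not. We measure this obstruction. Its size depends on whether "memory $r$" refers to the innovations or only to the independence that they imply.

| | Innovation memory $r$ | Dependence range $r$ |
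|---|---|---|
| Smallest $\Omega$ | $r^{-1}$ | $r^{-3}$ |
| Sample size for a normal score | $r^3$ | $r^5$ |
| Sample size for the lag-window interval | $r^5$ | $r^9$ |

*Table 1: Worst-case orders for fixed $\tau$. The last column is determined up to logarithmic factors.*

**Contributions.**

- *Minimal variance.* We prove lower bounds and constructions under both notions of memory, uniformly in $\tau$ (Theorems 1 and 2).
- *A polynomial separation.* The score autocovariances of some range-$r$ stream cannot be reproduced with fewer than $r^{3-o(1)}$ innovations (Corollary 3). The main step is a new family of one-dependent lattice sequences (Proposition 4).
- *Inference without a variance assumption.* We obtain the thresholds in Table 1, with counterexamples below them, and a test that is valid at the threshold for normality (Theorem 6, Proposition 7).

## 2 Related work

**Degenerate sums.** A finitely dependent sequence has zero long-run variance exactly when it is a coboundary plus a constant (Leonov, 1961; Janson, 2015). For counts, bounded fluctuations force a periodic component (Aizenman, Goldstein and Lebowitz, 2001). The fact that $\Omega>0$ is thus essentially known, and our subject is its size. The lower bound in Theorem 2 makes the periodicity argument quantitative with a slow taper, a device familiar from Lieb, Schultz and Mattis (1961) and Ghosh and Peres (2017).

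**Block factors and finite dependence.** Streams with finite innovation memory are also called block factors. For $r=2$, minimizing $\Omega$ is the minimal two-correlation problem, solved for block factors by de Valk (1988) and partly solved for one-dependent sequences by Gandolfi, Keane and de Valk (1989). Aaronson et al. (1989), Burton, Goulet and Meester (1993), and Holroyd and Liggett (2016) separate the two notions. Like Holroyd and Liggett, we specify cylinder probabilities and deduce one-dependence from an identity, and we use their coloring to choose block boundaries. We know of no earlier determination of the large-$r$ order of the minimal variance in either class.

**Growing memory.** Berk (1973), Romano and Wolf (2000), and Janson (2021) prove central limit theorems with a growing dependence range. Each has a hypothesis on the variance of the sum. For stationary indicators, we find the exponent of $r$ beyond which no such hypothesis is needed.

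## 3 Setting and assumptions

Let $(X_t)_{t\in\mathbb Z}$ be stationary, with $\mathbb P(X_t\le q^\star)=\tau\in(0,1)$ and no atom at $q^\star$. Put $B_t=\mathbf 1(X_t\le q^\star)$, $\psi_t=B_t-\tau$ and $\tau_*=\min(\tau,1-\tau)$.

**Assumption 1 (Innovation memory $r$).** $X_t=G(\varepsilon_{t-r+1},\dots,\varepsilon_t)$ for i.i.d. innovations $\varepsilon_t$.

**Assumption 2 (Dependence range $r$).** $(X_t)_{t\le0}$ is independent of $(X_t)_{t\ge r}$.

Call the corresponding classes $\mathcal M_r\subset\mathcal D_r$. Assumption 1 is that of LLW, and Assumption 2 is $(r-1)$-dependence. In either class,
$$\Gamma_k=\mathbb E(\psi_0\psi_k),\qquad \Omega=\Gamma_0+2\sum_{k=1}^{r-1}\Gamma_k .$$
Since $|\Gamma_k|\le1/4$,
$$\Big|\operatorname{Var}\Big(\sum_{t=1}^n\psi_t\Big)-n\Omega\Big|=2\Big|\sum_{k=1}^{r-1}\min(k,n)\Gamma_k\Big|\le \frac{r^2}4. \tag{1}$$

Every stationary binary sequence of mean $\tau$ comes from a stream with uniform marginal and the same memory or range. Indeed, draw $X_t$ uniformly from $[0,\tau]$ when $B_t=1$ and from $(\tau,1]$ otherwise. Our constructions therefore specify only $(B_t)$.

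We write $\{x\}$ for the fractional part, and $x_n\ll y_n$ for $x_n/y_n\to0$.

## 4 The smallest long-run variance

**Theorem 1 (Innovation memory).** *For all $r\ge1$ and $\tau\in(0,1)$,*
$$\frac{\tau_*}{11(1+r\tau_*)}\le\inf_{\mathcal M_r}\Omega\le\min\Big\{\tau_*,\frac1{2(r+1)}\Big\}\le\frac{3\tau_*}{2(1+r\tau_*)} .$$
*Moreover, every stream in $\mathcal M_r$ has $\Omega\ge\{L\tau\}(1-\{L\tau\})/L$ for every integer $L\ge2r-1$.*

At the median this gives $\Omega\ge1/(8r-4)$. The proof runs the rule $G$ around a cycle of length $L$, where the number of ones is an integer with mean $L\tau$ and variance exactly $L\Omega$. Under Assumption 2 there is no rule to run on a cycle, and the bound fails.

**Theorem 2 (Dependence range).** *There is an absolute constant $C$ such that, for all $r\ge1$ and $\tau\in(0,1)$,*
$$\frac{\tau_*}{720(1+r\tau_*)^3}\le\inf_{\mathcal D_r}\Omega\le\frac{C\,\tau_*\log^7(2+r\tau_*)}{(1+r\tau_*)^3}.$$

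Under the usual density conditions, the asymptotic variance of the sample quantile is $\Omega/h^2$, where $h$ is the density at $q^\star$ (Sen, 1968). Negative dependence can thus multiply its standard error by $r^{-1/2}$ under Assumption 1 and by $r^{-3/2+o(1)}$ under Assumption 2, and by nothing of smaller order. Combining the two theorems also gives the following.

**Corollary 3 (Separation in second moments).** *Fix $\tau$. For every large $r$ there is a stream in $\mathcal D_r$ such that any stream in $\mathcal M_{r'}$ with the same $\tau$ and $\Omega$ has $r'\ge c_\tau r^3/\log^7r$.*

### 4.1 Rounding with signed weights

To make $\Omega$ small, cut time into blocks with lengths $\ell_i$ of order $r$, and put $\tau\ell_i+y_i$ ones in block $i$. The deviation $y_i$ must lie in the shifted lattice $\mathbb Z-\tau\ell_i$. Independent rounding costs a constant variance per block, which gives the order $1/r$. The next result lowers that cost almost by the square of the available number of values.

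**Proposition 4 (One-dependent rounding).** *There are absolute constants $M_0$ and $C$ with the following property. For every integer $M\ge M_0$ and every real sequence $(c_i)_{i\in\mathbb Z}$, there is a random sequence $(y_i)$ such that:*

1. *$y_i\in(c_i+\mathbb Z)\cap[-M/2,M/2)$;*
2. *the law of $(y_{i+1},\dots,y_{i+n})$ depends only on $M$ and $(c_{i+1},\dots,c_{i+n})$, and $(y_j)_{j<i}$ is independent of $(y_j)_{j>i}$;*
3. *$|\mathbb Ey_i|\le CM^{-6}$ and $\operatorname{Var}(y_1+\dots+y_n)\le M^2+CnM^{-2}\log^7M$.*

**Mechanism.** Take i.i.d. hidden levels $u_i$ with a wide density $p$, and round $u_i-u_{i-1}$ to the lattice with a kernel $k$. This suggests the cylinder probabilities
$$D_n(y_1,\dots,y_n)=\int\prod_{j=0}^np(u_j)\prod_{j=1}^nk(y_j-u_j+u_{j-1})\,du_0\cdots du_n. \tag{2}$$
The levels telescope, so the long-run variance is essentially the variance of $k$. A rounding kernel with very small variance must take negative values. Formula (2) still has the algebra of a one-dependent law, but its positivity has to be proved.

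Positivity comes from the fact that the increments reveal the hidden level slowly. A little diffusion in $k$ keeps the conditional law of the level smooth on the lattice scale, and there the negative part of $k$ has almost no effect. Appendix B controls this effect for every $n$ and every word $(y_1,\dots,y_n)$, however atypical.

## 5 Score inversion without a variance assumption

### 5.1 Fixed memory

Assumption 4 of LLW takes weights $w_t\ge0$ with $\sum_{t\le n}w_t^2=1$ and $\max_tw_t\le C_wn^{-1/2}$. It also requires $\operatorname{Var}(\sum_tw_t\psi_t)\ge v_*>0$.

**Corollary 5 (The variance condition is automatic).** *For such weights and every stream in $\mathcal D_r$,*
$$\operatorname{Var}\Big(\sum_tw_t\psi_t\Big)\ge\frac{n\Omega^2}{C_w^2\,[(n+2r)\Omega+r^2/4]}\ge v_*(r,\tau,C_w)>0 .$$

Theorem 5 of LLW bounds the coverage error by $C_{r,b,\alpha,C_w,v_*}n^{-1/2}$ for a fixed lag window $b\ge r-1$. That bound therefore holds uniformly over all of $\mathcal M_r$.

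### 5.2 Growing memory

Let $s_t(q)=\mathbf 1(X_t\le q)-\tau$, and define
$$S(q)=\sum_{t=1}^ns_t(q),\qquad Q(q)=\sum_{1\le i,j\le n,\ |i-j|\le r-1}s_i(q)s_j(q).$$
Let $z$ be the $1-\alpha/2$ standard normal quantile. The equal-weight interval of LLW with the sufficient window $b=r-1$ is
$$C_n=\overline{\operatorname{conv}}\,\big\{q:S(q)^2\le z^2\max(Q(q),1)\big\}.$$
Write $S=S(q^\star)$, $Q=Q(q^\star)$ and $V=\operatorname{Var}S$.

For the class $\mathcal M_r$ put $\nu=1$ and $\lambda_r=1$. For $\mathcal D_r$ put $\nu=3$ and $\lambda_r=\log^7r$. A *sequence of streams* consists of one member of the class with $r=r_n$ for each $n$. A limit that holds along every such sequence is uniform over the class.

**Theorem 6 (Sample-size thresholds).** *Fix $\tau,\alpha\in(0,1)$ and either class, and let $r=r_n\to\infty$.*

- *(a) If $n\gg r^{\nu+2}$, then $S/\sqrt V\Rightarrow N(0,1)$ for every sequence of streams.*
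- *(b) If $r\ll n\ll r^{\nu+2}/\lambda_r$, this convergence fails for some sequence of streams.*
- *(c) If $n\gg r^{2\nu+3}$, then $\mathbb P(q^\star\in C_n)\to1-\alpha$ for every sequence of streams.*
- *(d) If $r^{\nu+2}\ll n\ll r^{2\nu+3}/\lambda_r^2$, then $\mathbb P(q^\star\in C_n)\to1/2$ for some sequence of streams.*

In (d) the memory is known, $Q$ is unbiased for $V$, and the score is asymptotically normal. The failure comes from the noise in $Q$. Sorting the indicators inside windows of length proportional to $r$ leaves $\Omega$ unchanged, but gives $Q$ a standard deviation of order $\sqrt{nr^3}$. When this dominates $n\Omega$, coverage is decided by the sign of $Q$.

### 5.3 Calibration at the smaller threshold

Split $1,\dots,n$ into $m$ consecutive batches whose lengths differ by at most one. Let $T_j(q)$ be the sum of $s_t(q)$ over batch $j$, as in the subseries estimator of Carlstein (1986).

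**Proposition 7 (Batch-sum test).** *In the setting of Theorem 6, let $m\to\infty$ and $n/m\gg r^{\nu+2}$. For every sequence of streams,*
$$\mathbb P\Big(S^2\le z^2\sum_{j=1}^mT_j(q^\star)^2\Big)\to1-\alpha .$$

Such an $m$ exists whenever $n\gg r^{\nu+2}$. Inverting this test gives a confidence set with asymptotically exact coverage throughout regime (d).

## 6 Discussion

For fixed $r$, the two meanings of finite memory lead to the same first-order formulas. They permit very different values of the variance in those formulas, and so they require different sample sizes.

All exponents in Table 1 are sharp, but we have not determined the constants, and we do not know whether a logarithmic factor is needed in Theorem 2. The constants in Proposition 4 are very large. Our counterexamples show what a uniform guarantee can promise, and they do not suggest that the interval fails on typical data.

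## Roadmap and notation

Appendix A proves Theorem 1, the lower bound in Theorem 2, and Corollary 5. Appendix B proves Proposition 4, and Appendix C deduces the upper bound in Theorem 2. Appendix D proves Theorem 6 and Proposition 7.

Symbols introduced in an appendix are local to it. Constants are absolute in Appendices A–C and may depend on $\tau$ and $\alpha$ in Appendix D. Replacing $B_t$ by $1-B_t$ preserves $\Omega$, so Appendices A and C assume $\tau\le1/2$.

## A Lower bounds and innovation memory

Both lower bounds use the following observation. A point moving on $\mathbb R/\mathbb Z$ in steps of $\tau\le1/2$ enters any given closed half circle within $\lceil1/(2\tau)\rceil$ steps.

### A.1 Proof of Theorem 1

*Lower bound.* Let $L\ge2r-1$, and apply $G$ to i.i.d. innovations indexed by $\mathbb Z/L\mathbb Z$. Two windows of length $r$ on this cycle are either disjoint or overlap exactly as on the line. The number of ones on the cycle therefore has mean $L\tau$ and variance $L\Omega$. An integer variable with mean $x$ has variance at least $\{x\}(1-\{x\})$, which proves the last assertion of the theorem.

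Some $L$ with $2r-1\le L\le2r+1/(2\tau)$ has $\{L\tau\}\in[1/4,3/4]$. Hence
$$\Omega\ge\frac{3\tau}{32r\tau+8}\ge\frac{\tau}{11(1+r\tau)} .$$

*Upper bound.* Independent indicators give $\Omega\le\tau$. For the other bound we combine window minima (Schleimer, Wilkerson and Aiken, 2003) with systematic sampling (Madow, 1949). Let $\varepsilon_t=(R_t,U_t)$ be pairs of independent uniform variables, and let $j(t)$ minimize $R_j$ over $t-r<j\le t$. Set
$$B_t=\lfloor U_{j(t)}+\tau(t-j(t)+1)\rfloor-\lfloor U_{j(t)}+\tau(t-j(t))\rfloor .$$
This sequence has innovation memory $r$.

The index $j(t)$ is nondecreasing. Given $(R_t)$, different runs of constant $j(t)$ are independent. The count over $\ell$ consecutive times within a run has mean $\tau\ell$ and takes at most two adjacent values, so its variance is at most $1/4$. A run starts at $t$ exactly when the minimum of $R_{t-r},\dots,R_t$ is at an end, which has probability $2/(r+1)$. Thus $\Omega\le1/(2(r+1))$.

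Finally, $x=\min\{\tau,1/(2(r+1))\}$ satisfies $1/\tau+r\le3/(2x)$. ∎

### A.2 The lower bound in Theorem 2

For finitely supported weights $a_t$,
$$\operatorname{Var}\Big(\sum_ta_t\psi_t\Big)=\Omega\sum_ta_t^2-\sum_{k=1}^{r-1}\Gamma_k\sum_t(a_{t+k}-a_t)^2\le\Omega\sum_ta_t^2+\frac{\tau^2r^3}3\sum_t(a_{t+1}-a_t)^2 .$$
Here we used $\Gamma_k\ge-\tau^2$ and $\sum_t(a_{t+k}-a_t)^2\le k^2\sum_t(a_{t+1}-a_t)^2$.

Put $N=\lceil27\tau^2r^3\rceil$. For $L\ge r$, take $a_t=1$ on $1\le t\le L$, take $a_{1-j}=a_{L+j}=1-j/N$ for $1\le j\le N$, and take $a_t=0$ elsewhere. Then $Z_L=\sum_ta_t\psi_t$ satisfies
$$\mathbb EZ_L^2\le\Omega(L+2N/3)+1/40. \tag{3}$$

The terms with $1\le t\le L$ sum to an integer minus $\tau L$. The two tapered parts are independent, and their laws do not depend on $L$. Therefore
$$\mathbb Ee^{2\pi iZ_L}=\chi\, e^{-2\pi i\tau L}$$
for a complex number $\chi$ that does not depend on $L$. The real part is nonpositive for some $L\le r+1+1/(2\tau)$. For this $L$,
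$$1\le\mathbb E(1-\cos2\pi Z_L)\le2\pi^2\,\mathbb EZ_L^2\le20\,\mathbb EZ_L^2 .$$
By (3), $\Omega(L+2N/3)\ge1/40$. Since $\tau(L+2N/3)\le18(1+r\tau)^3$, the bound follows. ∎

### A.3 Proof of Corollary 5

Let $T=\sum_{t=2-r}^{n+r-1}\psi_t$. Then $\operatorname{Cov}(\sum_tw_t\psi_t,T)=\Omega\sum_tw_t\ge\Omega\sqrt n/C_w$, and (1) gives $\operatorname{Var}T\le(n+2r)\Omega+r^2/4$. Cauchy–Schwarz proves the first inequality. Its right side increases in $n$ and in $\Omega$, so Theorem 2 gives the second. ∎

## B The one-dependent rounding sequence

### B.1 The kernel and the cylinder identity

Throughout, $M$ is a sufficiently large integer. Functions are $M$-periodic unless stated otherwise, and integrals are over one period. Put
$$\Lambda=\log M,\quad J=\lceil20\Lambda\rceil,\quad R=1800J,\quad v=C_0\Lambda^3,\quad\sigma^2=\frac{M^2}{2000\Lambda},\quad s^2=\frac{v^2}{v+\sigma^2},$$
where the absolute constant $C_0$ is fixed in Lemma 8. For large $M$ we have $v\le\sigma^2$, $2/M\le s\le1$ and $s^2\le C\Lambda^7/M^2$.

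Let $\phi_u$ be the $N(0,u)$ density on $\mathbb R$, and let $\phi_u^{\rm per}$ be its periodization. Define
$$p=\phi^{\rm per}_{\sigma^2},\qquad k_0=(1-M^{-8})\phi^{\rm per}_{s^2}+M^{-9},$$
and let $H$ be convolution with the probability density $k_0$.

Write $\operatorname{osc}F=\max F/\min F$. Since $\phi_u(M/2)\le\phi_u^{\rm per}\le\phi_u(0)+1/M$, we have
$$k_0\le M,\qquad\operatorname{osc}(HF)\le\operatorname{osc}k_0\le M^{10}\ \text{ for }F>0,\qquad\operatorname{osc}p\le2M^{250}. \tag{4}$$

Let $Y$ be a sum of four independent uniform variables on $[-1/2,1/2]$. Set
$$Ug(x)=\mathbb Eg(x+Y),\qquad A=I-U,\qquad K=I-A^{2J},\qquad k=Kk_0 .$$
The Fourier multiplier of $U$ is $(\sin(\lambda/2)/(\lambda/2))^4$. Hence $U$, $A$ and $K$ are self-adjoint with multipliers in $[0,1]$, and $k$ is even. The zeros of the multiplier of $K$ at $2\pi\mathbb Z\setminus\{0\}$ are the polynomial reproduction conditions of Strang and Fix (1973).

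For every $g$ we have $\sum_{l=0}^{M-1}Ug(x+l)=\int g$ and $\int Ag=0$. Since $K=U(I+A+\dots+A^{2J-1})$, it follows that $\sum_{l=0}^{M-1}k(x+l)=1$.

Define $D_n$ by (2), with $D_0=1$, and let $\mathcal Y_c=(c+\mathbb Z)\cap[-M/2,M/2)$. For every $c$ and $1\le j\le n$,
$$\sum_{y_j\in\mathcal Y_c}D_n(y_1,\dots,y_n)=D_{j-1}(y_1,\dots,y_{j-1})\,D_{n-j}(y_{j+1},\dots,y_n). \tag{5}$$
Once $D_n\ge0$ is known, (5) and Kolmogorov's extension theorem give a sequence with properties 1 and 2 of Proposition 4.

### B.2 Two deterministic estimates

Let $\mathcal G_u$ be the cone of functions $\phi_u*\mu$, where $\mu$ is a nonzero, locally finite, positive periodic measure on $\mathbb R$. These cones contain the positive constants and decrease as $u$ increases.

A product of two Gaussian densities is a multiple of a Gaussian density, and $v\sigma^2/(v+\sigma^2)=v-s^2\ge v/2$. Thus, for every translate $\tilde p$ of $p$,
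$$\tilde p\,\mathcal G_v\subset\mathcal G_{v-s^2}\subset\mathcal G_{v/2},\qquad H\mathcal G_{v-s^2}\subset\mathcal G_v. \tag{6}$$

**Lemma 8 (Relative smoothness).** *Let $C_0$ be large enough. If $F\in\mathcal G_{v/2}$ and $\operatorname{osc}F\le M^{261}$, then the entire extension of $F$ satisfies*
$$|F(x+\zeta)/F(x)-1|\le1/2\qquad(x\in\mathbb R,\ \zeta\in\mathbb C,\ |\zeta|\le R).$$
*Moreover, $|KF-F|\le4^{-J}F$.*

*Proof.* Put $u=v/2$ and $F=\phi_u*\mu$. Let $x+W$ have law proportional to $\phi_u(x-a)\mu(da)$. Then
$$F(x+\zeta)/F(x)=\mathbb E\exp\big(\zeta W/u-\zeta^2/(2u)\big).$$
Taking $\zeta=\pm\sqrt{u\Lambda}$ gives $\mathbb E\exp(|W|\sqrt{\Lambda/u})\le M^{262}$. For large $M$ we have $R\le\sqrt{u\Lambda}$, so Jensen's inequality yields
$$\mathbb Ee^{R|W|/u}\le\exp\big(262R\sqrt{\Lambda/u}\big).$$
Since $R\sqrt{\Lambda/u}\le C/\sqrt{C_0}$, we can fix $C_0$ so that the exponent is at most $1/3$. Also $R^2/u\to0$. The inequality $|e^w-1|\le e^{|w|}-1$ now proves the first claim.

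Write $\Delta_yF(x)=F(x+y)-F(x)$, and let $Y_i$ be independent copies of $Y$. Then $F-KF=\mathbb E\,\Delta_{Y_1}\cdots\Delta_{Y_{2J}}F$. As $|Y_i|\le2$, Cauchy's estimate bounds its absolute value by $\frac94(2J)!\,(2/R)^{2J}F\le4^{-J}F$. ∎

**Lemma 9 (Weighted near-contraction).** *Let $m>0$ satisfy $|m^{(j)}|\le3\,j!\,R^{-j}m$ for all $j$, and $m(y)\le3m(x)$ whenever $|x-y|\le R$. With $\|g\|_m^2=\int g^2m$,*
$$\|Kg\|_m^2\le(1+4^{-J})\|g\|_m^2 .$$

*Proof.* Put $\delta=18/R=1/(100J)$. Regard $m$ as a multiplication operator, let $\operatorname{ad}T=AT-TA$, and let $\langle\cdot,\cdot\rangle$ be the unweighted inner product.

*Commutators.* Induction gives
$$(\operatorname{ad}^jm)g(x)=(-1)^j\,\mathbb E\big[(\Delta_{Y_1}\cdots\Delta_{Y_j}m)(x)\,g(x')\big],\qquad x'=x+Y_1+\dots+Y_j .$$
For $1\le j\le J$, the iterated difference is at most $9\,j!\,(2/R)^j\sqrt{m(x)m(x')}$ in absolute value. By Cauchy–Schwarz,
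$$|\langle(\operatorname{ad}^jm)g_1,g_2\rangle|\le j!\,\delta^j\|g_1\|_m\|g_2\|_m. \tag{7}$$

*Interpolation.* Let $a_i=\|A^ig\|_m$. If $Ag=0$, then $Kg=g$ and we are done. Otherwise every $a_i$ is positive, because $A$ is self-adjoint. By (7),
$$a_i^2=\langle A^{i-1}g,AmA^ig\rangle\le a_{i-1}(a_{i+1}+\delta a_i).$$
The ratios $t_i=a_{i+1}/a_i$ therefore satisfy $t_i\ge t_{i-1}-\delta$.

Fix $i<J$. If $t_i\ge1/4$, then $t_l\ge1/8$ for $i\le l<J$, so $a_i\le8^{J-i}a_J$. If $t_i<1/4$, then $t_l\le1/2$ for $l\le i$, so $a_i\le2^{-i}a_0$. In both cases
$$a_i\le8^{J-i}(a_J+2^{-J}a_0). \tag{8}$$

*Energy.* Combine (7) and (8) with the Leibniz formula $A^Jm=\sum_j\binom Jj(\operatorname{ad}^jm)A^{J-j}$. Since $\sum_{j\ge1}(8J\delta)^j<0.1$,
$$\langle A^{2J}g,mg\rangle\ge a_J^2-a_J\sum_{j=1}^J(J\delta)^ja_{J-j}\ge0.85\,a_J^2-0.05\cdot4^{-J}a_0^2 .$$

Next, $|m'/m|\le3/R$ implies that $m^{1/2}Um^{-1/2}-U$ has unweighted operator norm at most $e^{3/R}-1\le\delta$. So $A$ has norm at most $1+\delta$ for $\|\cdot\|_m$, and $\|A^{2J}g\|_m^2\le(1+\delta)^{2J}a_J^2\le1.03\,a_J^2$. Expanding the square gives
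$$\|Kg\|_m^2\le(1+0.1\cdot4^{-J})a_0^2-0.67\,a_J^2 .\qquad∎$$

### B.3 Positivity

**Lemma 10.** *$D_n(y_1,\dots,y_n)>0$ for every $n$ and all real $y_1,\dots,y_n$.*

*Proof.* Put $p_j(x)=p(x+y_1+\dots+y_j)$. Substituting $x_j=u_j-(y_1+\dots+y_j)$ in (2) gives $D_n=\int g_{n+1}$, where
$$g_0=1,\qquad g_{j+1}=KH(p_jg_j)\quad(0\le j\le n).$$
We compare this recursion with the positive forward and backward recursions obtained by omitting $K$:
$$f_0=1,\quad f_{j+1}=H(p_jf_j),\qquad\beta_{n+1}=1,\quad\beta_j=p_jH\beta_{j+1}.$$

By (4) and (6), every $f_j$ and $\beta_j$ satisfies the hypotheses of Lemma 8. Hence $m=\beta_j/f_j$ is holomorphic with $|m(x+\zeta)|\le3m(x)$ for $|\zeta|\le R$. By Cauchy's estimate it satisfies the hypotheses of Lemma 9.

The integral $Z=\int f_j\beta_j$ does not depend on $j$. Let $\pi_j$ be the probability law with density $f_j\beta_j/Z$, and put $e_j=g_j/f_j$. Then $e_{j+1}=\mathcal K_{j+1}P_je_j$, where
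$$P_je=\frac{H(p_jf_je)}{f_{j+1}},\qquad\mathcal K_je=\frac{K(f_je)}{f_j}.$$

*The positive step contracts.* The operator $P_j$ is a Markov kernel with $\pi_{j+1}P_j=\pi_j$. Started from $x'$, its density relative to $\pi_j(dx)$ is
$$\frac{Z\,k_0(x'-x)}{f_{j+1}(x')\,H\beta_{j+1}(x)} .$$
By (4) its oscillation in $x$ is at most $M^{20}$, so it is at least $\theta=M^{-20}$. Thus $P_j=\theta\pi_j+(1-\theta)P_j'$, where $P_j'$ is Markov and $\pi_{j+1}P_j'=\pi_j$. By Jensen's inequality, $P_j:L^2(\pi_j)\to L^2(\pi_{j+1})$ preserves means and multiplies standard deviations by at most $1-\theta$.

*The signed step nearly preserves these bounds.* Put $\rho=4^{-J}\le M^{-27}$. Lemmas 8 and 9 give
$$\|\mathcal K_j\|_{L^2(\pi_j)}\le1+\rho,\qquad|\mathcal K_j1-1|\le\rho,\qquad|\pi_j(\mathcal K_je)-\pi_j(e)|\le\rho\,\pi_j(|e|).$$
The last bound uses $\pi_j(\mathcal K_je)=\pi_j(e\,K\beta_j/\beta_j)$.

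*Induction.* We claim that under $\pi_j$ the function $e_j$ has a positive mean and a standard deviation no larger than its mean. This holds for $e_0=1$. Suppose it holds for $e_j$, with mean $\mu$. Then $P_je_j$ has mean $\mu$ and standard deviation at most $(1-\theta)\mu$. Hence $e_{j+1}$ has mean at least $(1-2\rho)\mu$, and its standard deviation is at most
$$\|e_{j+1}-\mu\|_{L^2(\pi_{j+1})}\le\rho\mu+(1+\rho)(1-\theta)\mu\le(1-\theta+2\rho)\mu .$$
Since $4\rho\le\theta$, the claim holds for $e_{j+1}$. Finally, $D_n=Z\,\pi_{n+1}(e_{n+1})>0$. ∎

### B.4 Moments

It remains to prove property 3 of Proposition 4. Let $\tilde k=K\phi_{s^2}$, a Schwartz function on $\mathbb R$. Its Fourier transform is $1-s^2\lambda^2/2+O(\lambda^4)$ at zero and vanishes to fourth order on $2\pi\mathbb Z\setminus\{0\}$. Poisson summation gives, for all $c$ and $x$,
$$\sum_{y\in c+\mathbb Z}y\,\tilde k(y-x)=x,\qquad\sum_{y\in c+\mathbb Z}y^2\,\tilde k(y-x)=x^2+s^2 .$$

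The operator $K$ is convolution with a signed measure on $[-4J,4J]$ of total variation at most $1+4^J$. Hence $|\tilde k(y)|\le e^{-|y|}$ for $|y|\ge M/4$. Also $k=(1-M^{-8})\tilde k^{\rm per}+M^{-9}$. The functions $m_{i,c}(x)=\sum_{y\in\mathcal Y_c}y^ik(y-x)$ therefore satisfy, uniformly in $c$ and $|x|\le M/4$,
$$m_{1,c}(x)=x+O(M^{-7}),\qquad m_{2,c}(x)=x^2+s^2+O(M^{-6}).$$
The Fourier coefficients of $k$ lie between zero and those of $k_0$. So $|k|\le k_0(0)\le M$, and $|m_{i,c}(x)|\le M^{i+2}$ for every $x$.

Take the $u_j$ i.i.d. with density $p$ on $[-M/2,M/2)$. They are centered, with variance $\sigma_0^2\le M^2/4$, and the Gaussian tail bound gives $\mathbb P(|u_j|>M/8)\le M^{-15}$. By (2),
$$\begin{aligned}
\mathbb Ey_1&=\mathbb E\,m_{1,c_1}(u_1-u_0)=O(M^{-7}),\\
\mathbb Ey_1^2&=\mathbb E\,m_{2,c_1}(u_1-u_0)=2\sigma_0^2+s^2+O(M^{-6}),\\
\mathbb Ey_1y_2&=\mathbb E\,m_{1,c_1}(u_1-u_0)\,m_{1,c_2}(u_2-u_1)=-\sigma_0^2+O(M^{-6}).
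\end{aligned}$$
The same formulas hold at every index. One-dependence gives
$$\operatorname{Var}(y_1+\dots+y_n)=2\sigma_0^2+ns^2+O(nM^{-6}),$$
which completes the proof of Proposition 4. ∎

## C From block counts to a stationary stream

Blocks of equal length would give a periodic sequence, and a random shift would then destroy finite dependence. We use random blocks instead. The *range* of a partition of $\mathbb Z$ into intervals means the dependence range of the indicator of its left endpoints.

**Lemma 11 (Labelling blocks).** *Take a stationary partition with range $\varrho$ and block lengths at most $g$. Given the partition, label its blocks so that:*

- *the joint law of the labels of consecutive blocks is a fixed function of their lengths;*
- *stretches separated by at least $d$ blocks have independent labels.*

*At time $t$, record the length and label of the block containing $t$, and the position of $t$ in it. The recorded sequence is stationary and has range at most $\varrho+(d+2)g$.*

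*Proof.* The labelling rule commutes with shifts, which gives stationarity. Let $T=\varrho+(d+2)g$. The blocks meeting $(-\infty,0]$ are determined by the endpoints in $(-\infty,g]$. Those meeting $[T,\infty)$ are determined by the endpoints in $(T-g,\infty)$. These two sets of endpoints are independent, and at least $d$ blocks separate the two families.

Take a bounded cylinder function of each family. Given the partition, the expectation of their product factorizes, and each factor depends only on its own set of endpoints. Taking expectations proves independence. ∎

**Lemma 12 (Blocks at a prescribed scale).** *For every $L\in\{1,2,4,\dots\}$ there is a stationary partition with lengths in $[L,2L)$ and range at most $34L$.*

*Proof.* For $L=1$ use singletons. For the passage from $L$ to $2L$ we use Theorem 1 of Holroyd and Liggett (2016): there is a stationary one-dependent sequence in $\{1,2,3,4\}$ whose adjacent terms always differ.

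Color the blocks with an independent copy of this sequence. Keep only the left endpoints of blocks whose color exceeds both neighboring colors. Consecutive retained endpoints are between two and six blocks apart, so the merged blocks have lengths in $[2L,12L]$. By Lemma 11 with $d=3$, the range grows by at most $10L$.

Now cut each merged block from the left into pieces of length $2L$, and attach the remainder to the last piece. The lengths lie in $[2L,4L)$. By Lemma 11 with $d=0$, the range grows by at most $24L$. It is now at most $68L$, as required. ∎

*Proof of the upper bound in Theorem 2.* If $r\tau<80(M_0+1)$, independent indicators suffice. Otherwise let $L$ be the largest power of two with $40L\le r$, and put $M=\lfloor\tau L\rfloor\ge M_0$.

*Construction.* Take the partition of Lemma 12, with lengths $\ell_i$. Given the partition, draw $(y_i)$ from Proposition 4 with $c_i=-\tau\ell_i$. Then $\tau\ell_i+y_i$ is an integer in $[0,\ell_i]$. Fill block $i$ with that many ones, followed by zeros. By Lemma 11 with $d=1$, the resulting sequence $B'$ is stationary with range at most $40L\le r$. Let $\tau'$ and $\Omega'$ be its mean and long-run variance.

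*Variance.* Up to an error $O(L)$, the sum $\sum_{t\le n}(B_t'-\tau)$ equals the sum of $y_i$ over the at most $n/L$ blocks inside $[1,n]$. Given the partition, this sum has variance at most $M^2+C(n/L)M^{-2}\log^7M$.

Its conditional mean is a sum of terms of size $O(M^{-6})$, each a function of one block length. Group these terms by the location of the left endpoint, in consecutive windows of length $L$. Each window holds at most one term, and the windows have a dependence range bounded by an absolute constant. So the conditional mean has variance $O((1+n/L)M^{-12})$. Letting $n\to\infty$ gives
$$\Omega'\le\frac{C\log^7M}{LM^2},\qquad|\tau'-\tau|\le\frac C{LM^6}.$$

*Correcting the mean.* If $\tau'>\tau$, change each one to zero independently with probability $(\tau'-\tau)/\tau'$. If $\tau'<\tau$, change each zero to one independently with probability $(\tau-\tau')/(1-\tau')$. The new sequence $B$ has mean $\tau$ and range at most $r$.

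Given $B'$, the mean of $B_t$ is affine in $B'_t$ with slope in $[0,1]$, and its expected conditional variance is at most $|\tau'-\tau|$. Thus $\Omega\le\Omega'+|\tau'-\tau|$. Since $L\asymp r$ and $M\asymp r\tau$, the bound follows. ∎

## D Normality and coverage

We use the following case of Janson (2021, Theorem 1.4). Suppose row $n$ of a centered triangular array has dependence range $d_n$, entries bounded by $K_n$, and a sum with variance $\sigma_n^2$. Then
$$d_nK_n/\sigma_n\to0\quad\Longrightarrow\quad\text{(row sum)}/\sigma_n\Rightarrow N(0,1). \tag{9}$$
By Theorems 1 and 2, every stream in the class has $\Omega\ge cr^{-\nu}$, and for $r\ge2$ some stream has $\Omega\le C\lambda_rr^{-\nu}$.

### D.1 Membership in the hull

Put $\ell=4r-3$ and $\kappa=\max(1,z^2\ell^2/4)$. For positive $Q$, the next lemma is contained in Proposition 4 of LLW. We also need it for negative $Q$.

**Lemma 13.** *Almost surely, if $|Q|>\kappa$ and $|S|>z$, then $q^\star\in C_n$ exactly when $S^2\le z^2Q$.*

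*Proof.* If $S^2\le z^2Q$, then $q^\star$ is accepted. Suppose instead that $S^2>z^2Q$ and $S>z$. The case $S<-z$ is symmetric.

Changing one indicator changes the quadratic form by at most $\ell$. So for $q\ge q^\star$, the value $x=S(q)\ge S$ satisfies $Q(q)\le Q+\ell(x-S)$. We claim that $x^2-z^2\ell(x-S)>z^2Q$.

- If $Q>\kappa$, then $S>z^2\ell/2$. The left side increases for $x\ge S$, so it is at least $S^2>z^2Q$.
- If $Q<-\kappa$, the left side is at least $x^2-z^2\ell x\ge-z^4\ell^2/4>z^2Q$.

Thus $x^2>z^2\max(Q(q),1)$, and every $q\ge q^\star$ is rejected. Almost surely $q^\star$ is not an observation, so a left neighborhood of it is rejected too. Hence $q^\star\notin C_n$. ∎

### D.2 Proof of Theorem 6(a) and (c)

For (a), inequality (1) gives $V\sim n\Omega\gg r^2$, and (9) applies. In particular, $\mathbb P(|S|>z)\to1$.

For (c), write
$$Q=\sum_{t=1}^n\psi_t\Big(\psi_t+2\sum_{k=1}^{\min(r,t)-1}\psi_{t-k}\Big). \tag{10}$$
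The summands are bounded by $2r$ and have range at most $2r$. Hence $\mathbb EQ=V$ and $\operatorname{Var}Q\le16nr^3$. Since $V^2\ge cn^2r^{-2\nu}\gg nr^3$, we have $Q/V\to1$ in probability. Also $V\gg\kappa$. Part (a) and Lemma 13 give the claim. ∎

### D.3 Proof of Theorem 6(b)

Choose $\varrho\to\infty$ with $\varrho\ll r$ and $n\lambda_\varrho\varrho^{-\nu}\ll r^2$. Take a sequence $B^0$ in the class with parameter $\varrho$ and long-run variance $O(\lambda_\varrho\varrho^{-\nu})$. By (1), its sums over subintervals of $[1,n]$ have variance $o(r^2)$, uniformly.

Let $m=\lfloor r/2\rfloor$. Mark each time independently with probability $1/n$, and give each mark an independent Bernoulli$(\tau)$ bit. Let $B_t$ be the bit of the latest mark in $(t-m,t]$, or $B_t^0$ if there is none. Then $B$ has mean $\tau$ and belongs to the class with parameter $r$.

Since $m\ll n$, with probability tending to one the overwritten windows that meet $[1,n]$ are disjoint and lie inside it. Their number converges in law to $N\sim\text{Poisson}(1)$. Hence $S/m\Rightarrow\sum_{i\le N}(\xi_i-\tau)$, with independent Bernoulli$(\tau)$ variables $\xi_i$. This limit is nondegenerate and has an atom, so no rescaling of $S$ converges to $N(0,1)$. ∎

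### D.4 Proof of Theorem 6(d)

*Construction.* Let $m=\lfloor r/8\rfloor$ and $\varrho=\lfloor\tau_*^2m/4\rfloor$. Take $B^0$ in the class with parameter $\varrho$ and long-run variance $O(\lambda_rr^{-\nu})$.

Let $N_t$ be its number of ones in $I_t=\{t+1,\dots,t+m\}$, and put $k_t=\min(N_t,m-N_t)$. Since $\operatorname{Var}N_t\le m\varrho/2$, Chebyshev's inequality gives $\mathbb P(k_t\ge\tau_*m/2)\ge1/2$.

Independently mark each time with probability $1/m$, and draw independent fair signs $\varsigma_t$. Call a mark *isolated* if no other mark lies at distance less than $m$. For each isolated mark $t$, sort the bits in $I_t$, with the ones first if $\varsigma_t=1$ and last otherwise. These windows are disjoint.

The resulting stationary sequence $B$ has memory, or range, at most $3m+\varrho+1\le r$. Its partial sums differ from those of $B^0$ by at most $2m$, so it has the same mean and long-run variance.

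*Variance of $Q$.* Condition on $B^0$ and the marks. On a sorted window $I_t$, the score is a fixed vector plus $\varsigma_td^{(t)}$. Here $d^{(t)}$ equals $1/2$ at the first $k_t$ positions, $-1/2$ at the last $k_t$ positions, and zero elsewhere. Thus $Q$ is a quadratic polynomial in the signs. Its conditional variance is at least the sum of the squared coefficients of the products $\varsigma_t\varsigma_{t'}$ with $t<t'$.

Call $t$ *good* if it is an isolated mark and $k_t\ge\tau_*m/2$. This has probability at least $1/(2e^2m)$. For an integer $x\in[\tau_*m/4,\tau_*m/2]$, let $t'=t+m+r-1-x$. The events that $t$ and $t'$ are good are independent.

Suppose both are good and both windows lie in $[1,n]$. The $i$th position from the end of $I_t$ is within distance $r-1$ of the $j$th position of $I_{t'}$ exactly when $i+j\le x+1$. The coefficient of $\varsigma_t\varsigma_{t'}$ is therefore $-x(x+1)/4$. There are at least $cnm$ choices of $(t,x)$ with both windows in $[1,n]$. Hence
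$$\operatorname{Var}Q\ge c\,nm\cdot m^{-2}\cdot m^4\ge c'nr^3 .$$

*Coverage.* Since $r^2\ll\sqrt{nr^3}$, criterion (9) applies to (10). Moreover,
$$\mathbb EQ=V\le Cn\lambda_rr^{-\nu}+r^2\ll\sqrt{nr^3}.$$
Thus $Q/\sqrt{\operatorname{Var}Q}\Rightarrow N(0,1)$, while $\kappa$ and $S^2=O_{\mathbb P}(V)$ are negligible on this scale. By (a), $\mathbb P(|S|>z)\to1$. Lemma 13 now gives
$$\mathbb P(q^\star\in C_n)=\mathbb P(Q>0)+o(1)\to1/2 .\qquad∎$$

### D.5 Proof of Proposition 7

Write $T_j=T_j(q^\star)$. There are at most two batch lengths, and both are $\gg r^{\nu+2}$. By (1) and Theorem 6(a), uniformly in $j$, we have $\operatorname{Var}T_j\sim V/m$ and $T_j/\sqrt{\operatorname{Var}T_j}\Rightarrow N(0,1)$.

The squares of these normalized sums have mean one, as does their limit, so they are uniformly integrable. The odd-indexed batches are mutually independent, and so are the even-indexed ones. The weak law of large numbers gives $\sum_jT_j^2/V\to1$ in probability. Theorem 6(a) and Slutsky's lemma complete the proof. ∎
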